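# Re-entrant Control Modes in Complex Networks and Their Square-Root Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia et al. found that dense directed networks are controlled in one of two modes, centralized or distributed, and argued that degree asymmetry commits a network to one mode as its density grows. Here we determine, up to logarithmic factors, how far a network can depart from this picture. Keep each link of an $N$-node network with probability $p$. For any fixed $\varepsilon>0$, every $[0,1]$-valued curve with slope at most $c_\varepsilon\sqrt N/\log^{5/2}N$ is the fraction of redundant nodes of a purpose-built network with degrees $O(\log N)$, to within $\varepsilon$, for all $p\ge\varepsilon$, with high probability. Conversely, in every network the expected fraction has slope $O(\sqrt{N\log N})$ for $p$ bounded away from 0 and 1. The largest possible number of reproducible transitions between the modes is $N^{1/2+o(1)}$. Suitable uncorrelated random networks of bounded mean degree can already change branch any finite number of times.

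---

The minimum driver node sets of a directed network are determined by its maximum matchings [1]. Jia, Liu, Csóka, Pósfai, Slotine and Barabási [2] called a node redundant if it belongs to none of these sets. They discovered that the fraction $n_{\rm r}$ of redundant nodes bifurcates as the mean degree grows, into an upper branch (centralized control) and a lower branch (distributed control). For unequal in- and out-degree distributions, they argued that a large network follows the branch that analytically continues the low-density solution. Later work traced the mode to the structure of the core [3], gave algorithms that alter it by editing links [4], and proved an analogous two-point law for sparse random matrices [5].

Here we ask which curves $n_{\rm r}$ can follow as links are added at random, and in particular how often a network can return to a mode it has left. Reliability polynomials are known to cross arbitrarily often [6,7], but we need changes of macroscopic size and their dependence on $N$. The classical bound on threshold widths (see [8]) limits the slope to order $\sqrt L$ for $L$ links, which can be of order $N$. We show that the true limit is $\sqrt N$ up to logarithms, and that below this limit every curve occurs.

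## Results

**Networks of growing density.** Let $D$ be a directed network on $N$ nodes, without multiple links. Split each node into an out-vertex and an in-vertex, so that links become edges of a bipartite graph. As in [2], a node is *redundant* if its in-vertex is covered by every maximum matching. It is redundant in the transpose network if its out-vertex is. Let $n_{\rm r}$ and $n_{\rm r}^{\rm T}$ be the two fractions. The network is *centralized* if $n_{\rm r}>n_{\rm r}^{\rm T}$ and *distributed* if $n_{\rm r}<n_{\rm r}^{\rm T}$.

Give the links independent labels, uniform on $[0,1]$, and let $D_p$ consist of the links with label at most $p$. As $p$ grows, the links appear in uniformly random order.

**Programming the bifurcation diagram.** Our main result is a construction.

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there are $c_\varepsilon,C_\varepsilon>0$ such that the following holds for all large $N$. Let $\rho:[0,1]\to[0,1]$ have Lipschitz constant at most $c_\varepsilon\sqrt N/\log^{5/2}N$. Then there is a loopless network $D$ on $N$ nodes, with degrees at most $C_\varepsilon\log N$, such that with probability $1-o(1)$, uniformly in $\rho$,*
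$$|n_{\rm r}(D_p)-\rho(p)|\le\varepsilon\quad\text{and}\quad|n_{\rm r}^{\rm T}(D_p)-(1-\rho(p))|\le\varepsilon\qquad\text{for all }p\in[\varepsilon,1].$$
*The networks for any two such curves differ in at most $C_\varepsilon\sqrt{N/\log N}$ links.*

Thus the whole diagram can be rewritten by editing $o(\sqrt N)$ links, which changes the degree distribution by only $o(N^{-1/2})$.

To switch at $k$ evenly spaced densities, a network must sense $p$ to precision $1/k$, which takes about $k^2$ random links. A separate sensor for each switch would need $k^3$ links and, in a sparse network, would stop near $k=N^{1/3}$. Our construction lets all switches share the same links. It is a tree in which each level averages four estimates of $p$ and doubles their resolution. Integrality forces rounding at every level, but with suitable random offsets the rounding introduces no bias and adds only one unit of variance per level (see Methods).

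**A universal limit.** No network can be programmed much more finely, however many links it has.

**Theorem 2.** *Let $D$ be any network on $N$ nodes. Let $f$ be any $[0,1]$-valued function of the sets of redundant nodes of $D_p$ and of its transpose. For $0<p<1$,*
$$\Bigl|\frac{d}{dp}\mathbb E f\Bigr|\le\frac{2\sqrt{N\ln(8N)}}{p\sqrt{1-p}}.\tag{1}$$

The proof combines the cutting-plane algorithm of Blikstad et al. [9] with the decision-tree argument of O'Donnell and Servedio [10].

**Counting the transitions.** Say that $D$ has $k$ *reproducible transitions* if there are $p_0<\dots<p_k$ at which $D_p$ is alternately centralized and distributed, each time with probability at least $2/3$. Let $T(N)$ be the largest such $k$ over all networks on $N$ nodes.

**Corollary.** *There are constants $c,C>0$ such that, for large $N$,*
$$c\,\frac{\sqrt N}{\log^{5/2}N}\le T(N)\le C\sqrt N\log^{3/2}N.$$

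For the lower bound, apply Theorem 1 with $\varepsilon=1/4$ to a curve that zigzags between 0 and 1 at the largest permitted slope. For the upper bound, the probability of being centralized has total variation at least $k/3$ as a function of $p$. On $[0,N^{-2}]$ its variation is at most 1, since its derivative is bounded by the number of links. On $[N^{-2},1]$ we integrate (1).

**Re-entrance in uncorrelated networks.** The networks of Theorem 1 are highly structured, but re-entrance also occurs where the analytical theory of [2] is meant to apply. That theory gives
$$n_{\rm r}=1-G_{\rm in}(\theta),\qquad 1-\theta=H_{\rm out}\bigl(1-H_{\rm in}(\theta)\bigr),\tag{2}$$
where $G$ and $H$ generate the degree and excess degree distributions.

Give node $i$ independent weights $u_i\sim\mu_{\rm out}$ and $v_i\sim\mu_{\rm in}$, both of mean 1. Include each link $i\to j$, loops allowed, independently with probability $c\,u_iv_j/N$. The mean degree tends to $c$.

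**Theorem 3.** *Let $e<c_1<\dots<c_k$, and choose "upper" or "lower" for each $c_j$. There are finitely supported $\mu_{\rm in}\ne\mu_{\rm out}$ on $(0,\infty)$ for which (2) has an upper and a lower stable branch, analytic and disjoint on $[c_1,c_k]$, and at each $c=c_j$ the fraction $n_{\rm r}$ converges in probability to the chosen branch.*

With alternating choices, the network jumps between two branches that both continue smoothly. Analytic continuation therefore does not select the mode in general. The branch is selected by comparing two maxima in the matching formula of Bordenave, Lelarge and Salez [11], in line with the core criterion of [3].

## Discussion

For general networks, the only constraint on the curve $n_{\rm r}(p)$ away from the endpoints is its resolution, which is $N^{-1/2}$ up to logarithms. Any rule that predicts the mode at one density from its value at another needs further assumptions, and Theorem 3 shows that the absence of degree correlations is not enough for the continuation rule.

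Three questions remain. The first is the power of the logarithm in $T(N)$. The second is the growth of $T(N)$ under a constant degree bound, since our construction uses logarithmic degrees to protect its parts against missing links. The third concerns switches at unpredictable densities along a single growth history, whose number Theorem 2 does not bound.

## Methods

We prove Theorem 1 by designing an integer energy whose minimizers follow $\rho$, rewriting it in binary variables, and realizing these variables in a network. Write $\nabla g(z)=g(z)-g(z-1)$.

**A smoothing inequality.** Let $\psi(s)=\lfloor s^2/4\rfloor$ for $s\in\mathbb Z$. This function is even, its second differences are 0 or 1, and
$$\psi(s)-\psi(s-2)=s-1,\qquad\psi(2z-t)=z^2-zt+\psi(t).\tag{3}$$
The next lemma is a version of the entropy inequality for monotone difference schemes [12].

**Lemma 1.** *Let $g:\mathbb Z\to\mathbb R$ satisfy $|\nabla g|\le\kappa$ for a constant $\kappa$, and put $g^*(t)=\min_s[g(s)+\psi(s-t)]$. Then $|\nabla g^*|\le\kappa$, and each increment of $g^*$ is a nondecreasing function of the increments of $g$. If $g$ is random with stationary increments, then so is $g^*$, and $\mathbb Ee^{\lambda\nabla g^*(0)}\le\mathbb Ee^{\lambda\nabla g(0)}$ for all real $\lambda$.*

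*Proof.* Let $S_cg(t)=\min\{g(t),g(t-1)+c\}$. The minimum defining $g^*$ can be restricted to $|s-t|\le J$, where $J$ depends only on $\kappa$. Since $\psi$ is convex, $g^*$ is obtained, up to a fixed shift and an additive constant, by applying $S_c$ successively with $c=\nabla\psi(j)$ for $-J<j\le J$. So it suffices to treat one $S_c$. We have
$$\nabla S_cg(t)=A+B-c,\qquad A=\min\{\nabla g(t),c\},\quad B=\max\{\nabla g(t-1),c\}.$$
This is nondecreasing in both increments, and equals their common value when they agree. The bound, monotonicity and stationarity follow.

Since $A\le c\le B$, convexity gives $e^{\lambda(A+B-c)}\le e^{\lambda A}+e^{\lambda B}-e^{\lambda c}$. The two increments have the same law, so the right side has expectation $\mathbb Ee^{\lambda\nabla g(0)}$. ∎

**Building a counter.** Take the complete 4-ary tree of height $\ell\ge1$, with root $o$ and leaves at height 0. Each node $a\ne o$ has a parent $\bar a$ and an offset $\xi_a\in\{0,1\}$. For each leaf $a$ and $z\in\mathbb Z$, the *input* $x_{a,z}$ is the indicator that an independent uniform label is at most $p$. Define $U_a$ on leaves by $U_a(0)=0$ and $\nabla U_a(z)=-x_{a,z}$. For integers $Z=(Z_a)$ put
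$$\mathcal E(Z)=Z_o^2+\sum_{a\ne o}\psi(2Z_a-Z_{\bar a}-\xi_a)+\sum_{a\text{ leaf}}U_a(Z_a).$$
Set $n=2^{\ell-1}$, $\omega=2\ell+3$ and $R_h=2(\ell+1)2^h$.

**Lemma 2.** *The offsets can be fixed so that the following holds. Let $\phi$ be any function with $|\nabla\phi|\le1$, and let $Z$ be any minimizer of $\mathcal E(Z)+\phi(Z_o)$.*

*(i) Every node $a$ of height $h$ has $|Z_a|\le R_h$.*

*(ii) With probability at least $1-e^{-\ell}$, we have $|Z_o-np|\le\omega$ simultaneously for all $p$, $\phi$ and $Z$.*

*Proof.* For internal nodes define
$$U_a(t)=\sum_{a'\text{ child of }a}\ \min_z\bigl[U_{a'}(z)+\psi(2z-t-\xi_{a'})\bigr].\tag{4}$$
This is the least energy of the subtree below $a$ when $Z_a=t$. Interpolate any sequence $U$ by
$$\hat U(2z)=U(z),\qquad\hat U(2z+1)=\tfrac12\bigl(U(z)+U(z+1)+1\bigr).$$
The value of $\hat U(s)+\psi(s-t)$ at an odd $s$ is at least the average of its values at $s\pm1$, because the second differences of $\psi$ are at most 1. Its minimum is therefore attained at an even $s$. So the summand in (4) equals $g^*(t)$ for $g(s)=\hat U_{a'}(s+\xi_{a'})$.

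The increments of $\hat U$ at $2z-1$ and $2z$ are $\frac12(\nabla U(z)+1)$ and $\frac12(\nabla U(z)-1)$. By Lemma 1 and induction, $\nabla U_a(z)$ is nonincreasing in $p$, and at height $h$
$$|\nabla U_a|\le3\cdot2^h-2.\tag{5}$$
In particular, minimizers exist.

The value $Z_o$ minimizes $z^2+U_o(z)+\phi(z)$. Comparing it with $Z_o\pm1$ gives
$$-\nabla U_o(Z_o+1)-2\le2Z_o\le-\nabla U_o(Z_o)+2.\tag{6}$$
Hence $|Z_o|\le\frac32\,2^\ell$. For $a\ne o$, the same comparison, with (3) and (5), gives $|2Z_a-Z_{\bar a}-\xi_a|\le3\cdot2^h-1$. Induction from the root yields $|Z_a|\le\frac32(\ell-h+1)2^h$, which proves (i) for all offsets.

For (ii), fix $p$ and let the offsets be independent fair bits. We claim that at height $h$ the sequence $\nabla U_a$ is stationary and
$$\mathbb Ee^{\lambda\nabla U_a(z)}\le\exp\bigl(-\lambda2^hp+\tfrac12(h+1)\lambda^2\bigr)\qquad(\lambda\in\mathbb R).\tag{7}$$
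For leaves this is Hoeffding's lemma. Suppose it holds for a child $a'$. The law of $\nabla\hat U_{a'}$ is invariant under shifts by 2, so the random offset makes $\nabla g$ stationary. Moreover, $\nabla g(0)$ has the law of $\frac12(\nabla U_{a'}(0)\pm1)$ with an independent fair sign. The four children are independent, so Lemma 1 gives
$$\mathbb Ee^{\lambda\nabla U_a(z)}\le\Bigl[\cosh(\lambda/2)\,\mathbb Ee^{(\lambda/2)\nabla U_{a'}(0)}\Bigr]^4.$$
Using $\cosh(\lambda/2)\le e^{\lambda^2/8}$, we obtain (7).

By (7), the event $|\nabla U_o(z)+2^\ell p|>3(\ell+1)$ has probability at most $2e^{-9(\ell+1)/2}$. Take a union bound over $|z|\le2^{\ell+1}$ and over the multiples $p$ of $2^{-\ell}$, and use monotonicity between these values of $p$. With probability at least $1-e^{-\ell}$,
$$|\nabla U_o(z)+2^\ell p|\le3\ell+4\qquad\text{for all }p\in[0,1],\ |z|\le2^{\ell+1}.$$
Some fixed choice of offsets achieves at least this probability. Then (6) gives (ii). ∎

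**Reading the counter.** Put $q=\lceil6/\varepsilon\rceil$. Suppose that $\rho$ has Lipschitz constant at most $n/(4q\omega)$, and extend it by constants outside $[0,1]$. For $z\in\mathbb Z$ and $1\le i\le q$ define
$$r(z)=\bigl\lfloor2q\bigl(1-\rho(z/n)\bigr)\bigr\rfloor,\qquad\chi_i(z)=\operatorname{sign}\bigl(r(z)-2i+1\bigr)\in\{-1,0,1\}.$$
On any interval of length $2\omega$, the values of $r$ differ by at most 1. Each unit step of $r$ changes exactly one $\chi_i$, by one unit. Hence $\sum_i|\nabla\chi_i(z)|\le1$, and this sum vanishes unless $1\le z\le n$.

Write $\chi_i=\alpha_i-\beta_i$, where $\beta_i(0)=0$ and $\nabla\alpha_i$, $\nabla\beta_i$ are the positive and negative parts of $\nabla\chi_i$. Take two counters $\mathcal E,\mathcal E'$ with separate inputs, and *output bits* $w_1,\dots,w_q\in\{0,1\}$. Define
$$\mathcal H(Z,Z',w)=\mathcal E(Z)+\mathcal E'(Z')-\sum_{i=1}^qw_i\bigl(\alpha_i(Z_o)-\beta_i(Z'_o)\bigr).$$
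For fixed $w$, each root is perturbed by a function with increments at most 1 in absolute value. By Lemma 2, with probability at least $1-2e^{-\ell}$, for every $p$ and every minimizer both roots lie in the window $\{z:|z-np|\le\omega\}$.

Let $r_0$ be the least value of $r$ on this window, and put $m(p)=\lfloor r_0/2\rfloor$. If $i\le m(p)$, then $\chi_i=1$ throughout the window. Thus $\alpha_i$ and $\beta_i$ are constant there, and $\alpha_i(Z_o)-\beta_i(Z_o')=1$. If $i\ge m(p)+2$, this difference is $-1$ in the same way. So every minimizer satisfies
$$w_i=1\ \text{ for }i\le m(p),\qquad w_i=0\ \text{ for }i\ge m(p)+2.\tag{8}$$
The definition of $r$ also gives $|m(p)-q(1-\rho(p))|\le2$.

**Passing to binary variables.** We use a unary encoding, as in [13]. By (3),
$$\mathcal E(Z)=\sum_aV_a(Z_a)-\sum_{a\ne o}Z_aZ_{\bar a}+\sum_{a\text{ leaf}}U_a(Z_a).$$
Each $V_a$ is integer-valued, has second differences at least 2, and satisfies $|\nabla V_a(z)|=O(R_h)$ for $|z|\le R_h$, where $h$ is the height of $a$.

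For $-R_h<z\le R_h$, introduce a bit $y_{a,z}$ standing for $\mathbf 1[Z_a\ge z]$, and do likewise for the second counter. In $\mathcal H$, replace each one-variable factor $g(Z_a)$ by
$$g(-R_h)+\sum_z\nabla g(z)\,y_{a,z}.$$
Here $g$ is $V_a$, $U_a$, $\alpha_i$, $\beta_i$ or the identity.

Suppose $y_{a,z}=0$ and $y_{a,z'}=1$ with $z<z'$. Swapping these bits leaves the products $Z_aZ_{\bar a}$ unchanged and lowers the $V_a$ part by at least 2. It raises the input part (at a leaf) or the output part (at a root) by at most 1. So in every minimizer the bits of each node are sorted and encode an integer. By Lemma 2(i), the binary minimizers are exactly the encodings of the minimizers of $\mathcal H$.

Now complement all bits of the second counter, so that $y'_{a,z}$ stands for $\mathbf 1[Z'_a<z]$. Every product of bits then has a positive coefficient in $-\mathcal H$. Up to a quantity independent of the bits, $-\mathcal H$ is a sum of

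- *fixed terms* of the form $y_jy_k$, $y_j$ or $-y_j$, with repetitions allowed, and
- *input terms* $\pm x_jy_j$, one for each leaf bit.

Here $j,k$ range over all bits, including the outputs.

The fixed terms that depend on $\rho$ are drawn from a list of $O(qn)$ *optional terms*. For each $i$, these are $w_iy_{o,z}$ and $w_iy'_{o,z}$ for $1\le z\le n$, one copy of $w_i$, and $n+1$ copies of $-w_i$.

Define the *load* of a bit as the number of fixed terms containing it, counting all optional terms. At height $h$ there are $O(4^{\ell-h}R_h)$ bits, each of load $O(R_h+q)$. The counters therefore have $O(\ell4^\ell)$ bits and total load $O_\varepsilon(\ell^34^\ell)$. Each output bit has load $O(n)$.

**From binary variables to a network.** The reduction of such quadratic problems to network flows is classical [14]. We need a version that survives the loss of most links. By König's theorem, a vertex of a bipartite graph is missed by some maximum matching exactly when it lies in every maximum independent set, so we work with independent sets.

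Put $d=\lceil35\varepsilon^{-1}\ln N\rceil$. Represent bit $j$ by a block with sides $B_j^{\rm in}$ and $B_j^{\rm out}$, each of size $b_j$. We require $b_j$ to be at least $d$ and at least ten times the load of $j$. To *attach* a vertex to a side of block $j$ means to join it to each vertex of that side independently with probability $d/b_j$. Attach every vertex of $B_j^{\rm in}$ to $B_j^{\rm out}$, and add one vertex for each term:

| Term | New vertex |
|---|---|
| $y_jy_k$ | in-vertex attached to $B_j^{\rm out}$ and $B_k^{\rm out}$ |
| $y_j$ | in-vertex attached to $B_j^{\rm out}$ |
| $-y_j$ | out-vertex attached to $B_j^{\rm in}$ |
| $x_jy_j$ | pendant in-vertex with a single link to $B_j^{\rm out}$ |
| $-x_jy_j$ | pendant out-vertex with a single link to $B_j^{\rm in}$ |

The input $x_j$ is the indicator that the pendant's link is present in $D_p$. Inputs outside the encoded range remain auxiliary random variables. We build the graph once with all optional terms. For a given $\rho$, we delete the links at the vertices of the unused terms.

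**Lemma 3.** *Suppose there are at most $N$ in-vertices and at most $N$ out-vertices, with $N$ large. The attachments can be fixed so that all degrees are at most $5d$ and the following holds with probability $1-O(N^{-2})$, for all $\rho$ and all $p\ge\varepsilon$. If an output bit $j$ equals 1 in every minimizer of $\mathcal H$, then every maximum independent set of $D_p$ contains $B_j^{\rm in}$ and avoids $B_j^{\rm out}$. If it equals 0 in every minimizer, the same holds with the sides exchanged.*

*Proof.* Let $W$ be a side of a block, with $|W|=b$. Let $A(W)$ consist of the opposite side and the fixed-term vertices attached to $W$. We first show that, with probability $1-O(N^{-2})$, for every $W$,
$$\text{each }X\subseteq A(W)\text{ has at least }\min\{3|X|,\,0.8b\}\text{ neighbors in }W\text{ in }D_\varepsilon.\tag{9}$$
If this fails for a set $X$ of size $s\ge1$, its neighborhood $Y\subseteq W$ has $|Y|<3s$ and $|W\setminus Y|>0.2b$. There are at most $N^{4s}$ such pairs $(X,Y)$. For each, the probability of no link from $X$ to $W\setminus Y$ is at most
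$$(1-\varepsilon d/b)^{0.2bs}\le N^{-7s}.$$
Summing over $s$ and $W$ proves the claim.

By Chernoff's bound, all degrees are at most $5d$ with probability $1-O(N^{-2})$. So we can fix attachments that obey the degree bound and for which (9) holds with probability $1-O(N^{-2})$ over the labels. Property (9) persists for $p\ge\varepsilon$, and when unused vertices are removed from $A(W)$.

Let $I$ be a maximum independent set of $D_p$. In a given block, let $W$ be a side containing at least as many vertices of $I$ as the other side. We claim that $X=I\cap A(W)$ is empty. Otherwise, remove $X$ and the block's pendant, if any, from $I$, and add all of $W$. The result is independent. If $X$ has $t$ neighbors in $W$, the size grows by at least $t-|X|-1$. By (9), one of two cases holds.

- If $t\ge3|X|$, the gain is positive.
- If $t\ge0.8b$, each side contains at most $0.2b$ vertices of $I$. Then $|X|\le0.2b+0.1b$, and the gain is again positive.

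Both cases contradict maximality.

Thus $I$ selects in each block a side $W$ with $I\cap A(W)=\emptyset$. Write $y_j=1$ if the selected side is $B_j^{\rm in}$, and $y_j=0$ otherwise. For any $y$, consider the largest independent set that avoids $A(W)$ for all selected sides $W$. The only edges among the permitted vertices are pendant links. The blocks contribute $\sum_jb_j$ to its size, and the five rows of the table contribute
$$y_jy_k,\qquad y_j,\qquad1-y_j,\qquad1-x_j(1-y_j),\qquad1-x_jy_j.$$
The total is $-\mathcal H(y)$ plus a quantity independent of $y$. Hence the selection made by $I$ minimizes $\mathcal H$. An output block has no pendant, so by maximality $I$ contains its whole selected side. ∎

**Proof of Theorem 1.** Let $\ell$ be the largest integer with $\ell^34^\ell\le\gamma N$, where $\gamma=\gamma(\varepsilon)>0$ is small. Give each counter bit the smallest permitted block. For small $\gamma$ and large $N$, these blocks and all term vertices together have at most $\varepsilon N/4$ vertices. Give each output bit a block with sides of size $\lceil(1-\varepsilon/2)N/q\rceil$, which exceeds both $d$ and ten times its load.

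Pad both classes with isolated vertices to size $N$. Since degrees are at most $5d\le N/2$, the bipartite complement has a perfect matching. Merging its pairs gives a loopless network on $N$ nodes.

Work on the events of Lemmas 2 and 3, and let $p\ge\varepsilon$. By (8), in output blocks $i\le m(p)$ no in-vertex is always matched and every out-vertex is. In output blocks $i\ge m(p)+2$ the reverse holds. Among the output blocks, the always matched fractions of in-vertices and out-vertices are therefore within $3/q\le\varepsilon/2$ of $\rho(p)$ and $1-\rho(p)$. The remaining vertices form at most a fraction $\varepsilon/2$ of each class. This proves the two estimates.

Finally, $n=\Theta_\varepsilon(\sqrt N/\log^{3/2}N)$, so the permitted Lipschitz constant $n/(4q\omega)$ is $\Theta_\varepsilon(\sqrt N/\log^{5/2}N)$. Only the $O(qnd)=O_\varepsilon(\sqrt{N/\log N})$ links of optional terms depend on $\rho$. ∎

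**Identifying redundant nodes from few present links.** The following lemma adapts the algorithm of [9].

**Lemma 4.** *There is a deterministic procedure that inspects links of $D$ one at a time, finds at most $M=6N\ln(8N)$ of them present, and determines the redundant nodes of $D_p$ and of its transpose.*

*Proof.* Write $\nu$ for the size of a maximum matching. Maintain the set $Q$ of links found present and an integer $F\ge\nu(D_p)$, starting from $Q=\emptyset$ and $F=N$. While $\nu(Q)<F$, consider
$$P=\Bigl\{y\in[0,2]^{2N}:\ y_u+y_v\ge1\text{ for }uv\in Q,\quad\sum_vy_v\le F-\tfrac12\Bigr\}.$$
By König's theorem, $P$ contains a cube of side $1/(4N)$ whose lowest corner is the indicator of a minimum vertex cover of $Q$.

Let $\bar y$ be the centroid of $P$. Inspect the uninspected links with $\bar y_u+\bar y_v<1$ until one is present, and add it to $Q$. If none is present, $\bar y$ is a fractional vertex cover of $D_p$, and we replace $F$ by $\lfloor\sum_v\bar y_v\rfloor$. In both cases the new polytope is a convex subset of $P$ that misses its centroid. By Grünbaum's theorem [15], its volume is at most $(1-1/e)\operatorname{vol}P$. So there are at most $1+4.4N\ln(8N)$ rounds, after which $Q$ contains a maximum matching of $D_p$.

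The in-vertices missed by some maximum matching are those reachable from an unmatched in-vertex by an alternating path. Search for them, inspecting only links from a reached in-vertex to an unreached out-vertex. Each present link found reaches a new out-vertex, so at most $N$ are found. The transpose needs at most $N$ more, and the total is at most $M$. ∎

**Proof of Theorem 2.** A complete run of the procedure that inspects $t$ links and finds $a$ present has probability $p^a(1-p)^{t-a}$, and it determines $f$. Hence
$$\frac d{dp}\mathbb Ef=\frac{\mathbb E[f\cdot(a-pt)]}{p(1-p)}.$$
The quantity $a-pt$ is a martingale stopped at a bounded time. So $\mathbb E(a-pt)=0$, and
$$\mathbb E(a-pt)^2=p(1-p)\,\mathbb Et=(1-p)\,\mathbb Ea\le(1-p)M.$$
Replacing $f$ by $f-\frac12$ and applying the Cauchy–Schwarz inequality gives (1). ∎

**Calculating the selected branch.** For the model of Theorem 3, let $\Lambda_{\rm in}$ and $\Lambda_{\rm out}$ be the Laplace transforms of the weight distributions, and put $t(s)=-c\Lambda'_{\rm out}(s)$. Allow $\lfloor\tau N\rfloor$ in-vertices, where $0<\tau\le2$. The local limit is a two-type Galton–Watson tree with mixed Poisson degrees. For this limit, Theorem 3 of [11] states that the number of unmatched in-vertices, divided by $N$, converges to
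$$\Psi(\tau)=\max_{0\le s\le c\tau}\Phi_\tau(s),\qquad\Phi_\tau(s)=\tau\Lambda_{\rm in}(t(s))+\Lambda_{\rm out}(s)+\frac{s\,t(s)}c-1.$$
We have $\Phi_\tau'(s)=t'(s)\,[\tau\Lambda'_{\rm in}(t(s))+s/c]$, with $t'<0$. So the maximum may be taken over the fixed range $[0,2c]$. The critical points of $\Phi_1$ are the solutions of (2), through $\theta=1-t(s)/c$, and $G_{\rm in}(\theta)=\Lambda_{\rm in}(t(s))$.

**Lemma 5.** *If $\Phi_1$ has a unique maximizer $s^*$, then $n_{\rm r}\to1-\Lambda_{\rm in}(t(s^*))$ in probability.*

*Proof.* Uniqueness implies that $\Psi$ is differentiable at 1, with $\Psi'(1)=\Lambda_{\rm in}(t(s^*))$. The redundant in-vertices are the coloops of the transversal matroid.

Let $u(m)$ be the expected number of unmatched in-vertices when there are $m$ in-vertices. Then $\nabla u(m)$ is the probability that a given one is not redundant. This is nondecreasing in $m$, since an element that is not a coloop does not become one when others are added. So $u$ is convex, and $\mathbb En_{\rm r}=1-\nabla u(N)\to1-\Psi'(1)$.

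For $\tau<1$, deleting a random fraction $1-\tau$ of the $N$ in-vertices removes $(1-\tau)Nn_{\rm r}+o(N)$ coloops with high probability. It lowers $\nu$ by at least that number. Hence, with high probability,
$$n_{\rm r}\le1-\frac{\Psi(1)-\Psi(\tau)}{1-\tau}+o(1).$$
As $\tau\uparrow1$, this upper bound tends to the limit of $\mathbb En_{\rm r}$. Since $n_{\rm r}$ is bounded, convergence in probability follows. ∎

**Proof of Theorem 3.** First let all weights equal 1, so that $\Phi_1(s)=\exp(-ce^{-s})+(1+s)e^{-s}-1$. For $c>e$, this function has exactly two global maximizers $s_-<s_+$, namely the smallest and largest fixed points of $s\mapsto c\exp(-ce^{-s})$ [5, Proposition 2.3].

The decreasing map $s\mapsto ce^{-s}$ exchanges them, so $\ln s_+-\ln s_-=s_+-s_-$. The logarithmic mean exceeds the geometric mean, which gives $s_-s_+<1$. This product is the derivative of the fixed-point map at both points. So both solutions are stable and both maxima are nondegenerate.

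The $2k$ numbers $s_\pm(c_j)$ are positive and distinct, because either member of a pair determines the other member and $c$. The functions $1$, $v$ and $e^{-s_\pm(c_j)v}$ are therefore linearly independent on $[\frac12,\frac32]$. Choose a finitely supported signed measure $\sigma$ on this interval, with zero mass and zero first moment, such that
$$\Gamma_j=\int\bigl(e^{-s_-(c_j)v}-e^{-s_+(c_j)v}\bigr)\,\sigma(dv)$$
is positive where "lower" was chosen and negative where "upper" was chosen.

Let $\mu_0$ be a finitely supported probability measure on $[\frac12,\frac32]$, of mean 1, whose support contains that of $\sigma$. Scale $\sigma$ so that $\mu_0+\sigma\ge0$, and put
$$\mu_{\rm in}=(1-\eta)\delta_1+\eta(\mu_0+\sigma),\qquad\mu_{\rm out}=(1-\eta)\delta_1+\eta\mu_0.$$
For small $\eta>0$, the implicit function theorem and compactness continue $s_\pm$ to two disjoint, analytic, stable branches on $[c_1,c_k]$. Every global maximizer of $\Phi_1$ lies on one of them. At $\eta=0$ the corresponding values of $n_{\rm r}$ are $1-s_\pm/c$, so $s_+$ continues to the lower branch.

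On either branch, $\Lambda_{\rm in}(t)+\Lambda_{\rm out}(s)+st/c$ is stationary in both $s$ and $t$. At $\eta=0$ we have $(s,t)=(s_\pm,s_\mp)$. It follows that at $c=c_j$, the value of $\Phi_1$ on the lower branch minus its value on the upper branch is $\eta\Gamma_j+O(\eta^2)$. For small $\eta$, the chosen branch is thus the unique maximizer at every $c_j$, and Lemma 5 completes the proof. ∎
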